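# Coexisting rhythms of a pacer cell under periodic Zeitgebers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic Zeitgeber delays the end of a pacer cell's activity and advances its next onset. In the model of Beersma, Broer, Efstathiou, Gargar and Hoveijn this gives a circle map. We study it in the invertible regime, with rotation numbers taken modulo 1. For a sinusoidal Zeitgeber, delay alone or advance alone allows at most one stable periodic orbit. We show that together they force coexistence. For every Zeitgeber that is a Fourier polynomial of least period one, every strength in the invertible range and every reduced fraction $p/q$ with $q\ge3$, some cells have two stable orbits of rotation number $p/q$. The reason is topological. For the sinusoidal Zeitgeber the bound $q\ge 3$ is sharp. If in addition delay and advance are equally strong, then for a residual set of activity lengths a single cell is bistable in infinitely many Arnol'd tongues.

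## 1 Introduction

### Setting of the problem

An oscillator locked to a periodic stimulus, or *Zeitgeber*, can serve as a clock if the stimulus determines its timing. When two stable locked rhythms coexist, the timing also depends on the past, and one disturbance may shift it permanently. We ask when this happens in the pacer cell model of Beersma, Broer, Efstathiou, Gargar and Hoveijn [3].

Two results in [3] suggest that a simple waveform prevents it. First, a condition on the Zeitgeber $Z$, involving the sign of $(Z'')^2-Z'Z'''$, limits the map to two fixed points in the main tongue. The sinusoid satisfies it. Second, a sinusoidally forced cell with only delay or only advance reduces to the Arnol'd map or its inverse. Following Arnol'd [1], Yakobson [12] proved that a circle diffeomorphism $t+P(t)$, with $P$ a Fourier polynomial of degree $n\ge1$, has at most $2n$ periodic orbits. So these special cells never have two stable rhythms. With both delay and advance the map is defined implicitly and is in general not entire, so that theorem does not apply.

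Additional saddle-node curves inside tongues are known in other families [5, 9]. Shilin [10] proved that generic smooth families of circle diffeomorphisms have arbitrarily many coexisting periodic orbits near irrational rotation numbers. His argument perturbs the family, so it does not decide the question for a given family or a given tongue. Related implicit maps arise in threshold systems [6].

### Main questions

1. Can the waveform of the Zeitgeber be chosen so that no cell has two stable rhythms?
2. If not, can one cell have competing rhythms at many different locking ratios?

For the circle map, the first question asks which tongues contain parameters with two stable periodic orbits. The second asks in how many tongues this can happen when only the intrinsic period varies.

### Summary of results

Throughout, the map is invertible, and rotation numbers that differ by an integer are identified (see Remark 1).

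For Fourier polynomials of least period one the first answer is no. Every $p:q$ tongue with $q\geq3$ contains bistable cells, at every strength in the invertible range (Theorem 5). For an arbitrary non-constant $C^2$ Zeitgeber we prove an alternative, at all but finitely many strengths: some cell is bistable, or the tongue closes at a cell other than two obvious ones. For the sinusoid, bistability occurs exactly when $q\ge3$ (Proposition 6).

For the sinusoid the second answer is yes. If delay and advance have the same strength, then a residual set of activity lengths gives bistability in infinitely many tongues (Theorem 7).

The first proof uses a winding number, in the spirit of Winfree's phase singularities [11], but on the space of cells. The second detects an exponentially small quantity near a complex singularity. That idea comes from the theory of separatrix splitting [7].

## 2 Biological model

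We recall the model of [3]. Left alone, a cell repeats a cycle of length $\tau$ and is active for the first $\alpha$ time units. A stimulus of level $Z$ prolongs the activity by $\varepsilon Z$ and shortens the rest by $\eta Z$. The level is read at two different moments: at the intrinsic end of activity and at the next onset. Successive onset times therefore satisfy

$$t_{k+1}+\eta Z(t_{k+1})=t_k+\tau+\varepsilon Z(t_k+\alpha).\tag{1}$$

## 3 Mathematical model

A *Zeitgeber* is a non-constant 1-periodic $C^2$ function $Z:\mathbb R\to[0,1]$. The *standard Zeitgeber* is $\frac12(1+\sin2\pi t)$. Write $R_a(t)=t+a$ and $U_\varepsilon(t)=t+\varepsilon Z(t)$. We assume $0\le\varepsilon,\eta<\varepsilon_*:=1/\max(-Z')$. Then (1) reads $t_{k+1}=F(t_k)$, where

$$F=U_\eta^{-1}\circ R_{\tau-\alpha}\circ U_\varepsilon\circ R_\alpha$$

is the lift of a circle diffeomorphism.

We call $(\varepsilon,\eta,\alpha)$, with $\alpha\in\mathbb R/\mathbb Z$, a *cell*, and treat $\tau$ as a tuning parameter. As in [3] we put $\varepsilon=\sigma\cos\beta$ and $\eta=\sigma\sin\beta$, and call $\sigma>0$ the *strength*. For coprime $p$ and $q\ge1$, a $p:q$ *orbit* is the orbit on the circle of a point with $F^q(t)=t+p$. It is *stable* if $(F^q)'(t)<1$.

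**Definition 1.** A cell is $p:q$ *bistable* if for some $\tau$ it has at least two stable $p:q$ orbits. It is $p:q$ *pinched* if $F^q=R_p$ for some $\tau$.

Bistability is an open condition. At a pinched cell the tongue contains a single value of $\tau$.

**Remark 1.** The biological interpretation in [3] requires $\varepsilon<\alpha<\tau$ and $\alpha-\varepsilon+\eta<\tau$. We do not impose these inequalities. They can always be met by adding integers to $\alpha$ and $\tau$, which leaves the circle map unchanged and adds an integer to $p/q$. If $p/q>1+2\sigma$, no change of $p/q$ is needed: take $\alpha\in(\varepsilon,1+\varepsilon]$ and note that summing (1) over an orbit gives $\tau\ge p/q-\varepsilon$. ▸

## 4 Analysis of the mathematical model

The proofs are in the appendix.

### 4.1 The tuning curve

In [3] fixed points are studied by writing $\tau$ as a function of the onset time. We do the same for periodic orbits; compare the resonance surfaces of [9].

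Let $F_\tau$, $\tau\in\mathbb R$, be any $C^1$ family of lifts of circle diffeomorphisms with $\partial_\tau F_\tau$ bounded below by a positive constant. For each $t$ there is a unique $\tau=\Theta(t)$ with $F_\tau^q(t)=t+p$. Put

$$\hat F(t)=F_{\Theta(t)}(t),\qquad \varphi(t)=\sum_{k=0}^{q-1}\hat F^k(t).$$

Thus $\varphi$ is the sum of the onset times in one period of the rhythm.

**Lemma 2 (Tuning curve).** *There is a 1-periodic $C^1$ function $\mathcal T$ with $\Theta=\mathcal T\circ\varphi$. It has the following properties.*

1. *The $p:q$ orbits of $F_\tau$ correspond one-to-one to the solutions modulo 1 of $\mathcal T(\varphi)=\tau$. The stable ones are those with $\mathcal T'>0$.*
2. *If $\mathcal T$ minus some constant changes sign at least four times per period, then some $F_\tau$ has two stable $p:q$ orbits.*
3. *The hypothesis of part 2 holds if $\mathcal T$ is non-constant and*
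$$m:=\int_0^1\mathcal T(\varphi)e^{2\pi i\varphi}\,d\varphi=0 .$$

So a cell with $m=0$ is bistable or pinched.

### 4.2 Pinched cells

Two kinds of cells with $\varepsilon=\eta$ are pinched for every Zeitgeber. If $\alpha=0$, then $F=U_\varepsilon^{-1}R_\tau U_\varepsilon$. If $\alpha=p/q$, then $F=R_{p/q}$ at $\tau=p/q$. We call these cells *trivial*.

For $\eta=0$, Herman [8] excluded pinching when $Z$ is entire, and Boyland [4] excluded it for generic $Z$. As a tool we need the following version.

**Lemma 3 (Pinching).** *If $Z$ is a Fourier polynomial of least period 1, then every $p:q$ pinched cell is trivial.*

We also need the tongue to open at first order near the trivial cells. Let $\dot\Theta$ be the derivative of $\Theta$ at a trivial cell in a direction $(\dot\beta,\dot\alpha)$, with $\sigma$ fixed. We call the trivial cell *regular* if $\dot\Theta$ is a non-constant function of $t$ for every non-zero direction.

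**Lemma 4 (Regularity).** *Fix $p/q$.*

1. *If $Z$ is a Fourier polynomial of least period 1, all trivial cells are regular.*
2. *For any Zeitgeber, all but finitely many trivial cells are regular.*

### 4.3 Bistability in the tongues with $q\geq3$

**Theorem 5 (Forced bistability).** *Let $p$ and $q\ge3$ be coprime.*

1. *Let the Zeitgeber be a Fourier polynomial of least period 1. For every $\sigma\in(0,\varepsilon_*)$, the $p:q$ bistable cells form a non-empty open subset of the cells of strength $\sigma$.*
2. *Let the Zeitgeber be arbitrary, that is, non-constant and $C^2$. For all but finitely many $\sigma\in(0,\varepsilon_*)$, some non-trivial cell of strength $\sigma$ is $p:q$ bistable or $p:q$ pinched.*

The mechanism is simple. Let $\alpha$ go once around the circle. With advance only, the rhythm does not move. With delay only, all $q$ onset times move through a full period. So $m$ has zeros of total index $\pm q$ in between, and the trivial cells account for at most two.

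**Remark 2.** Non-trivial pinched cells do occur for general Zeitgebers. Let $Z$ be a pulse supported in an arc shorter than $1/q$. The maps $V_k=R_{-k/q}U_\varepsilon R_{k/q}$, $k\in\mathbb Z/q\mathbb Z$, have disjoint supports and commute. For $\varepsilon=\eta$, $\alpha=j/q$ and $\tau=p/q$ we get $F=R_{p/q}V_p^{-1}V_j$. Hence $F^q=R_p$ for every $j$. ▸

### 4.4 The standard Zeitgeber

Here $\varepsilon_*=1/\pi$. The restriction on $q$ in Theorem 5 cannot be removed.

**Proposition 6 (Low order tongues).** *For the standard Zeitgeber and $q\le2$, no cell is $p:q$ bistable.*

In Theorem 5 the cell depends on the tongue. The next result keeps the cell fixed.

**Theorem 7 (Infinitely many bistable tongues).** *Take the standard Zeitgeber and $0<\varepsilon<1/\pi$.*

1. *Let $p_0$ and $q_0\geq1$ be odd and coprime. Whenever $pq_0-qp_0=1$ and $q$ is even and sufficiently large, there is an $\alpha=p_0/q_0+O(1/q)$ for which the cell $(\varepsilon,\varepsilon,\alpha)$ is $p:q$ bistable.*
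2. *For $\alpha$ in a dense $G_\delta$ subset of $\mathbb R/\mathbb Z$, the cell $(\varepsilon,\varepsilon,\alpha)$ is $p:q$ bistable for fractions $p/q$ with arbitrarily large denominator.*

## 5 Discussion and conclusion

### Synchronization

A sinusoidal Zeitgeber gives each cell at most one stable rhythm with one or two activity intervals per repeat. From three intervals on, neither weak forcing nor another Fourier polynomial of least period 1 achieves this for all cells. The cause is that the cell reads the stimulus at two moments.

Our theorems give no lower bound on the size of the bistable regions. In the proof of Theorem 7 the coefficient $m$ is exponentially small in $q$, so those tongues should not be expected in experiments.

### Future directions

We do not know whether, for the standard Zeitgeber, the number of stable orbits is bounded over all cells and tongues. We also do not know whether part 1 of Theorem 5 holds at almost every strength for analytic Zeitgebers of least period 1. Finally, it remains to determine which tongues with $p/q<1$ contain bistable cells satisfying the inequalities of Remark 1 without an integer shift.

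## Appendix: Proofs

### Proof of Lemma 2

By the implicit function theorem $\Theta$ is $C^1$, with
$$\Theta'=\frac{1-(F_\tau^q)'}{\partial_\tau F_\tau^q}.$$
Uniqueness gives $\Theta(t+1)=\Theta(t)=\Theta(\hat F(t))$. Hence $\hat F^q=R_p$, so $\hat F$ is the lift of a circle diffeomorphism and $\varphi$ is an increasing diffeomorphism of $\mathbb R$. Moreover $\varphi(\hat F^k(t)+l)=\varphi(t)+kp+lq$. Thus $\varphi$ maps each lifted orbit onto a coset of $\mathbb Z$. This gives $\mathcal T$ and part 1.

In part 2, move the constant to a nearby regular value of $\mathcal T$, using Sard's theorem. That value is crossed upwards at least twice.

Part 3 is a case of the Sturm–Hurwitz theorem. Let $g\not\equiv0$ be continuous, 1-periodic and orthogonal to $1$, $\cos2\pi\varphi$ and $\sin2\pi\varphi$. If $g$ had fewer than four sign changes, the circle would split into two arcs with $g\ge0$ on one and $g\le0$ on the other. Some Fourier polynomial of degree one is positive inside the first arc and negative inside the second. It is not orthogonal to $g$, a contradiction. Apply this to $\mathcal T$ minus its mean. ∎

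### Proof of Lemma 3

We use Ax's theorem [2]: if analytic functions $y_1,\dots,y_d$ of one variable, $d\geq1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})$ has transcendence degree at least $d+1$ over $\mathbb C$. It implies the following.

(∗) *Let $t_0,\dots,t_{j-1}$ be lifts of analytic circle diffeomorphisms of degree one. Suppose that each difference $t_k-t_l$, $k\neq l$, is non-constant and is a polynomial in the functions $e^{\pm2\pi it_r}$. If $\sum_kW_k(t_k)$ is constant for Fourier polynomials $W_k$, then every $W_k$ is constant.*

To see this, take a $\mathbb Z$-basis $y=(y_1,\dots,y_d)$ of the group generated by the $2\pi it_k$ modulo constants. Write $2\pi it_k=n_k\cdot y+\text{const}$ with $n_k\in\mathbb Z^d$. Every $y_r$ lies in $\mathbb C(t_0,e^{y_1},\dots,e^{y_d})$, so by Ax's theorem the $e^{y_r}$ are algebraically independent.

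The $n_k$ are non-zero and pairwise non-parallel. Indeed, if $t_k-at_l$ is constant, comparing degrees gives $a=1$, which is excluded. So the functions $e^{2\pi int_k}$, $n\ne0$, are multiples of distinct non-constant Laurent monomials in the $e^{y_r}$. This proves (∗).

Now suppose $F^q=R_p$. Let $j\ge1$ be minimal such that $F^j$ is a translation $R_c$. By (1) and minimality, the functions $t_k=F^k(t)$, $0\le k<j$, satisfy the hypotheses of (∗). Summing (1) shows that
$$\eta Z(t_0+c)-\varepsilon Z(t_0+\alpha)+\sum_{k=1}^{j-1}\big(\eta Z(t_k)-\varepsilon Z(t_k+\alpha)\big)$$
is constant. Hence $\eta Z(t+a)-\varepsilon Z(t+\alpha)$ is constant, with $a=0$ if $j\ge2$ and $a=p/q$ if $j=1$. Comparing variances gives $\varepsilon=\eta$. The constant is then zero by averaging, so $\alpha-a$ is a period of $Z$. ∎

### Proof of Lemma 4

Put $U=U_\varepsilon$, $A=\dot\varepsilon-\dot\eta$, $B=\varepsilon\dot\alpha$ and $W=AZ+BZ'$. A non-zero direction has $(A,B)\ne(0,0)$.

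Summing (1) over an orbit gives $q\tau=p-\sum_k(\varepsilon Z(t_k+\alpha)-\eta Z(t_k))$. At the trivial cell with $\alpha=0$ it follows that

$$\dot\Theta(U^{-1}(s))=-\frac1q\sum_{k=0}^{q-1}W\big(U^{-1}(s+k/q)\big).\tag{2}$$

At the trivial cell with $\alpha=p/q$, differentiating (1) gives $U'(t_{k+1})(\dot t_{k+1}-\dot t_k)=\dot\Theta+W(t_{k+1})$. So if $\dot\Theta$ equals a constant $C$, then

$$\sum_{k=0}^{q-1}\frac{C+AZ+BZ'}{1+\varepsilon Z'}\Big(t+\frac kq\Big)\equiv0 .\tag{3}$$

*Part 1.* The functions $t_k=U^{-1}(s+k/q)$ satisfy $t_k-t_l=(k-l)/q-\varepsilon Z(t_k)+\varepsilon Z(t_l)$. If such a difference were constant for $k\neq l$, averaging over $t_l$ would show that it equals $(k-l)/q$. This number would then be a period of $Z$, which is impossible. So (∗) applies. If (2) is constant, then $W$ is constant, and $A=B=0$.

In (3) let $\operatorname{Im}t\to-\infty$. If $Z$ has degree $n$, each term tends to $(A+2\pi inB)/(2\pi in\varepsilon)$. Since $A$ and $B$ are real, both vanish.

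*Part 2.* Choose an attained regular value $y<0$ of $Z'$ with the following property: if $Z'(t)=Z'(t+k/q)=y$, then $Z''(t)=Z''(t+k/q)$. This is possible because the critical values form a null set and the simple zeros of $Z'(t)-Z'(t+k/q)$ are countable. The set $S=\{Z'=y\}\subset\mathbb R/\mathbb Z$ is finite, and $Z''$ alternates in sign on it. Put $\varepsilon_1=-1/y$.

Suppose that for infinitely many $\varepsilon<\varepsilon_*$ the function (2) is constant for some $(A,B)\neq(0,0)$. Differentiating and testing against a real Fourier polynomial $\chi$ of period $1/q$ gives
$$A\int_0^1Z'\,\chi(U_\varepsilon)\,dt+B\int_0^1Z''\,\chi(U_\varepsilon)\,dt=0 .$$
The $2\times2$ minors of this system are entire in $\varepsilon$, so they vanish identically. Hence there is a solution $(A,B)\ne(0,0)$ at $\varepsilon_1$ as well. For it, $U_{\varepsilon_1}$ pushes the measure $(AZ'+BZ'')\,dt$ forward to zero on $\mathbb R/\frac1q\mathbb Z$.

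The critical points of $U_{\varepsilon_1}$ are the points of $S$, and they are non-degenerate. Let $s_0$ be the value at a local minimum. Divide the mass of $(s_0,s_0+r)$ by $\sqrt r$ and let $r\to0$. This gives
$$\sum\frac{Ay+BZ''(t)}{\sqrt{Z''(t)}}=0,$$
where the sum is over the local minima with value $s_0$ modulo $1/q$. So $Ay+B\kappa_+=0$ for some $\kappa_+>0$. Local maxima likewise give $Ay+B\kappa_-=0$ for some $\kappa_-<0$. Thus $A=B=0$, a contradiction.

Next, (3) with $(A,B)\ne(0,0)$ is a non-trivial linear relation between the three functions
$$1,\qquad\sum_k\frac1{1+\varepsilon Z'}\Big(t+\frac kq\Big),\qquad\sum_k\frac Z{1+\varepsilon Z'}\Big(t+\frac kq\Big).$$
The determinants of their values at three points are rational in $\varepsilon$. So if a relation exists for infinitely many $\varepsilon$, one exists at $\varepsilon_1$, away from the poles. That is, for some $(A_0,A_1)\ne(0,0)$ the sum of the $q$ translates of $(A_0+A_1Z)/(1+\varepsilon_1Z')$ is constant.

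Its poles must cancel. Since $Z''$ is constant on each class of $S$ modulo $1/q$, the sum of $A_0+A_1Z$ over each class is zero. In particular $A_1\neq0$. Multiplying by the sign of $Z''$ and adding the classes gives $\sum_S\operatorname{sgn}(Z'')Z=0$. But this sum equals $\int_{\{Z'<y\}}Z'\,dt<0$. ∎

### Proof of Theorem 5

Take $\sigma$ such that both trivial cells of strength $\sigma$ are regular. Suppose that no other cell of this strength is bistable or pinched. The function $m$ is continuous on the cylinder $(\beta,\alpha)\in[0,\frac\pi2]\times\mathbb R/\mathbb Z$. By Lemma 2 it vanishes only at the two trivial cells, which are interior points.

For $\beta=\pi/2$ the map does not depend on $\alpha$, so $m$ has winding number $0$ on this boundary circle. For $\beta=0$ we have $F_\alpha=R_{-\alpha}F_0R_\alpha$, where the index denotes the value of $\alpha$. Hence $\mathcal T_\alpha(\varphi)=\mathcal T_0(\varphi+q\alpha)$ and $m(0,\alpha)=e^{-2\pi iq\alpha}m(0,0)$. The winding number on this circle is $-q$.

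Let $c$ be a trivial cell. Since $\Theta_c\equiv p/q$, we have, uniformly in $\varphi$,
$$\mathcal T_{c+v}=p/q+\dot\Theta_v\circ\varphi_c^{-1}+o(|v|).$$
Suppose $dm_c(v)=0$ for some $v\ne0$. Then $\dot\Theta_v\circ\varphi_c^{-1}$ is non-constant and has no first harmonic. By the Sturm–Hurwitz argument it crosses its mean at least four times. By part 2 of Lemma 2, the cell $c+rv$ is then bistable for small $r>0$, contrary to assumption.

So $dm_c$ is invertible and each trivial cell has index $\pm1$. The sum of the two indices is, up to sign, the difference of the boundary winding numbers. This gives $q\le2$, a contradiction. Lemma 4 now yields part 2, and Lemmas 3 and 4 yield part 1. ∎

### Proof of Proposition 6

Two stable orbits require at least four orbits in total. So it suffices to show that $\mathcal T$ is constant or takes each value at most twice per period. For $q=1$ this is clear, since $\mathcal T(t)=p+\eta Z(t)-\varepsilon Z(t+\alpha)$.

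For $q=2$ we may take $p=1$. Write $2\pi t_0=\psi-\frac\pi2-v$ and $2\pi t_1=\psi+\frac\pi2+v$, where $\psi=\pi\varphi$ and $|v|<\frac\pi2$. Put
$$L_1=\pi\varepsilon\sin(\psi+2\pi\alpha)-\pi\eta\sin\psi,\qquad L_2=\pi\varepsilon\cos(\psi+2\pi\alpha)+\pi\eta\cos\psi .$$
The sum and the difference of the two equations (1) are
$$2\pi\tau+\pi(\varepsilon-\eta-1)=L_1\sin v,\qquad 2v/\cos v=-L_2 .$$
Define $h$ by $h(2v/\cos v)=\sin v$. It is odd and increasing. It is concave on $[0,\infty)$, because $2v/\cos v$ is convex and increasing on $[0,\frac\pi2)$. Up to an affine change, $\mathcal T$ is $L_1h(L_2)$.

If $L_1$ or $L_2$ vanishes identically, this is constant. Otherwise their zeros cut $\mathbb R/\pi\mathbb Z$ into one or two arcs. If there are two, the product has opposite signs on them. On each arc $\log|L_1|+\log h(|L_2|)$ is strictly concave. So each value is taken at most twice. ∎

### Proof of Theorem 7

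Part 2 follows from part 1 by Baire's theorem. Indeed, for each $Q$ the set of $\alpha$ giving bistability with some $q>Q$ is open, and its closure contains all fractions with odd numerator and denominator.

For part 1 we construct a one-parameter set of monotone families. For these $m$ is real, and we show that it changes sign.

**Step 1. A reversible family.** Put $x=2\pi t-\pi$, $b=\pi\varepsilon<1$ and $K(x)=x-b\sin x$. The map becomes $g_\rho R_\gamma$, where $\gamma=2\pi\alpha$, $\rho=2\pi(\tau-\alpha)$ and $g_\rho=K^{-1}R_\rho K$. Here $g_\rho$ is the flow of the even vector field $u=1/(1-b\cos x)$. After conjugation by a translation,
$$F=R_{\gamma/2}\,g_\rho\,R_{\gamma/2},\qquad F^{-1}(x)=-F(-x).$$
Let $\gamma_0=2\pi p_0/q_0$ and set
$$\gamma=\gamma_0+\delta,\qquad\rho=-\xi\delta .$$
The number $\xi$ stays near a fixed small $\xi_1>0$, and all estimates are uniform in $\xi$. Since $\partial_\delta F\ge\frac12-\xi\max u>0$, we may use $\delta$ as the parameter in Lemma 2.

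Put $u_k(x)=u(x+(k+\frac12)\gamma_0)$. Let $\psi_k$ be the time $\delta$ flow of $-\xi u_k$, preceded and followed by $R_{\delta/2}$. Then $\psi_{k+q_0}=\psi_k$ and $F^n-n\gamma_0=\psi_{n-1}\circ\dots\circ\psi_0$. In particular
$$G:=F^{q_0}-2\pi p_0=\mathrm{id}+\delta X+O(\delta^2),\qquad X=q_0-\xi\sum_{k=0}^{q_0-1}u_k .$$

Write $q=2n$. Because $pq_0-qp_0=1$, the $p:q$ orbits of $F$ are exactly the $1:q$ orbits of $G$, with the same stability. By reversibility they are given by

$$(F^n-n\gamma_0)(x)+(F^n-n\gamma_0)(-x)=2\pi/q_0 .\tag{4}$$

**Step 2. The time coordinate of $X$.** Define $h>0$ by $\cosh h=1/b$, and put $h_1=q_0h$. We have $u=\coth h\sum_je^{-|j|h}e^{ijx}$. Since $p_0$ is odd, summation gives
$$X=q_0\,\frac{\cosh h_2+\cos q_0x}{\cosh h_1+\cos q_0x},\qquad\cosh h_2=\cosh h_1-\xi\coth h\,\sinh h_1 ,$$
with $0<h_2<h_1$ for small $\xi$. Each pole of $X$ is a simple pole of exactly one of $u_0,\dots,u_{q_0-1}$.

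Put $z=e^{iq_0x}$, $r=e^{-h_2}$ and $\kappa=(\cosh h_1-\cosh h_2)/\sinh h_2$. Note that $d\kappa/d\xi>0$. The time coordinate is
$$s(x)=\int_0^x\frac{dx}X=\frac1{iq_0^2}\Big(\log z+\kappa\log\frac{z+r}{1+rz}\Big).$$
It is odd, and $s(x+2\pi/q_0)=s(x)+P$, where $P=2\ell(1+\kappa)$ and $\ell=\pi/q_0^2$.

In the unit disc $\operatorname{Im}s$ is positive and harmonic apart from logarithmic poles at $0$ and $-r$, and it vanishes on the boundary. Its only critical point is the non-degenerate saddle $z=-e^{-h_1}$. Let $Y$ be the critical value. The level sets below $Y$ are Jordan curves surrounding both poles. The level $Y$ is a figure eight, symmetric in the real axis. Along its loops around $0$ and $-r$, the function $\operatorname{Re}s$ increases by $2\ell$ and $2\ell\kappa$ respectively. The first loop meets the positive axis, where $\operatorname{Re}s=0$.

Consequently the inverse $x(s)$ is holomorphic in the strip $|\operatorname{Im}s|<Y$. It extends across the boundary with non-zero derivative, except at the *singular points* $\pm\ell\pm iY+P\mathbb Z$. These correspond to poles of $X$. Let $d(s)$ be the distance to the singular points, and put $s_*=\ell+iY$.

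**Step 3. One iterate.** In the coordinate $s$ write $G(s)=s+\delta+E(s,\delta)$. We claim that, for a large constant $C_0$, the function $E$ is holomorphic for $s$ in the strip and complex $\delta$ with $|\delta|\le d(s)/C_0$. There it satisfies

$$|\partial_s^j\partial_\delta^lE|\le C|\delta|^{2-l}d^{-1/2-j}\qquad(j,l\in\{0,1\}).\tag{5}$$

We also claim that near $s_*$, for $\delta>0$ and $\zeta=(s-s_*)/\delta$,

$$\partial_sE=\delta^{1/2}f'(\zeta)+O(\delta^2/d),\tag{6}$$

where
$$f(\zeta)=2a_1\zeta^{1/2}+2a_2(\zeta+1)^{1/2}-\tfrac43a\big((\zeta+1)^{3/2}-\zeta^{3/2}\big),\qquad a=a_1+a_2\ne0 .$$
The roots use one branch on $\operatorname{Im}\zeta<0$. Note that $f'(\zeta)=O(|\zeta|^{-3/2})$ at infinity.

Away from the singular points, (5) follows from $G=\mathrm{id}+\delta X+O(\delta^2)$. All singular points are treated alike, so consider $s_*$. Let $x_*$ be the corresponding pole, belonging to $u_k$. The function $K(x+(k+\frac12)\gamma_0)$ has a non-degenerate critical point at $x_*$. Write it as $\text{const}-\xi y^2$ in a local coordinate $y$. Then $G$ is the composition
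$$y\mapsto y_1=y+\delta A_1(y,\delta),\qquad y_2=\sqrt{y_1^2+\delta},\qquad y_3=y_2+\delta A_2(y_2,\delta),$$
with $A_1$ and $A_2$ holomorphic near $(0,0)$.

Put $a_j=A_j(0,0)$. Their sum $a$ is the value at $x_*$ of the field $q_0-\xi\sum_{l\ne k}u_l$, expressed in the coordinate $y$. So $a\neq0$ for small $\xi$. In this coordinate $X=\frac1{2y}+a+O(y)$, and therefore
$$s-s_*=y^2-\tfrac43ay^3+O(y^4).$$

With $v=\delta/y^2$, the function $E=s(y_3)-s(y)-\delta$ is holomorphic in $(y,v)$ near $(0,0)$. It is divisible by $v^2$, because $s$ is the time coordinate of $X$. Substitution gives
$$E=y^3\Big[2a_1v+2a_2v\sqrt{1+v}-\tfrac43a\big((1+v)^{3/2}-1\big)\Big]+O(y^4v^2).$$
The first term is $O(\delta^2/y)$ and the remainder is $O(\delta^2)$. At fixed $\delta$, the $y$-derivative of the first term is $O(\delta^2/y^2)$. So replacing $y$ by $\sqrt{s-s_*}=y+O(y^2)$ costs $O(\delta^2)$, and $E=\delta^{3/2}f(\zeta)+O(\delta^2)$. Near $s_*$ these bounds hold by continuation on discs of radius $d/2$ about points of the strip. Cauchy's estimates now give (5) and (6).

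**Step 4. Continuation of the tuning curve.** Put $N=\lfloor n/q_0\rfloor$ and $\delta_0=P/(2N)$. We choose large constants $M$ and then $M'$, and let $q\to\infty$. Consider
$$|\delta-\delta_0|\le M\delta_0^2,\qquad s\in\mathcal D=\{|\operatorname{Re}s|<3\delta_0,\ |\operatorname{Im}s|<Y-M'\delta_0\},$$
and the orbit $s_k=G^k(s)$ for $0\le k\le n$.

As long as $|\operatorname{Im}s_k|\le Y-2C_0\delta_0$, each step equals $\delta_0(1+O(\delta_0^{1/2}))$ by (5). The orbit passes a bounded number of singular points. With $d_k=d(s_k)$ it follows that
$$\sum d_k^{-1/2}=O(\delta_0^{-1}),\qquad\sum d_k^{-1}=O(\delta_0^{-1}|\log\delta_0|),\qquad\sum d_k^{-3/2}=O(\delta_0^{-3/2}).$$
By (5) and the chain rule,

$$s_k=s+k\delta+O(\delta_0),\qquad\partial_ss_k=1+O(\delta_0^{1/2}),\qquad\partial_\delta s_k=k\big(1+O(\delta_0^{1/2})\big).\tag{7}$$

The constants here do not depend on $M$ or $M'$. Since $|\operatorname{Im}k\delta|=O(M\delta_0)$, induction shows that for large $M'$ the condition on $\operatorname{Im}s_k$ holds for all $k\le n$.

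Let $\Pi(s,\delta)$ be the map $F^n-n\gamma_0$ in the coordinate $s$. It consists of $G^N$ followed by fewer than $q_0$ of the maps $\psi_k$. These act near $\operatorname{Re}s=P/2$, at a fixed distance from the singular points. There they are holomorphic in $(s,\delta)$ and equal to the identity up to $O(\delta)$. Equation (4) becomes
$$0=\Pi(s,\delta)+\Pi(-s,\delta)-P=2N(\delta-\delta_0)+O(\delta_0).$$
For large $M$, Rouché's theorem gives a unique solution $\delta=\Theta(s)$ in the disc $|\delta-\delta_0|<M\delta_0^2$. It is holomorphic and even on $\mathcal D$. For real $s$ it is real, and is the function $\Theta$ of Section 4.1 for the family $G$. By (7),

$$\Theta'(s)=-\frac{\Pi'(s)-\Pi'(-s)}{2N}\,(1+o(1))=O(\delta_0^{3/2}),\tag{8}$$

where $\Pi'$ is the partial derivative in the first variable at $\delta=\Theta(s)$. Along $\delta=\Theta(s)$ the total derivative of $s_k$ is therefore still $1+O(\delta_0^{1/2})$.

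We apply Lemma 2 to $G$ on the circle $\mathbb R/q_0P\mathbb Z$. Up to an additive constant, which does not affect the vanishing of $m$,
$$\varphi(s)=\frac1{q_0P}{\sum_{k=-n}^{n}}{}'\,G^k(s),\qquad\delta=\Theta(s).$$
The prime gives the two end terms weight $\frac12$. Since $G^{-k}(s)=-G^k(-s)$, this function is holomorphic and odd on $\mathcal D$, with $\varphi'=\delta_0^{-1}(1+o(1))$. In particular $\mathcal T$ is even, so $m$ is a real continuous function of $\xi$.

Let $\hat G(s)=s+\delta_0+O(\delta_0^2)$ be $G$ evaluated at $\delta=\Theta(s)$. The identities $\Theta\circ\hat G=\Theta$ and $\varphi\circ\hat G=\varphi+1$ continue analytically from the real axis. So the formula

$$-2\pi i\,m=\int_{s}^{\hat G(s)}e^{2\pi i\varphi}\,d\Theta,\tag{9}$$

valid for real $s$, also holds at $s^0=i(Y-(M'+2)\delta_0)$. By symmetry $\varphi(s^0)=iL$ with $L$ real.

**Step 5. The sign of $m$.** Restrict $\xi$ to $[\xi_1,\xi_1+J/N]$, with $J$ a large constant, and put $k_*=\lfloor N/(1+\kappa(\xi_1))\rfloor$. Take $s=s^0+\delta_0w$ with $w\in[-1,1]$, and $\delta=\Theta(s)$. Put $\zeta_k=(s_k-s_*)/\delta_0$.

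Let $\zeta_*(\xi)$ be the value of $\zeta_{k_*}$ at $w=0$. It is continuous in $\xi$. Since $\ell/\delta_0=N/(1+\kappa)$, estimate (7) gives

$$\zeta_*=k_*-\frac N{1+\kappa(\xi)}+O(1),\qquad\operatorname{Im}\zeta_*\le-2C_0,\tag{10}$$

with the $O(1)$ independent of $J$. For each fixed $j$ we have $\zeta_{k_*+j}=\zeta_*+w+j+o(1)$.

The points $s_0,\dots,s_N$ stay at a fixed distance from all singular points except $s_*$. By the chain rule, $\Pi'(s)=1+\sum_{k<N}\partial_sE(s_k,\delta)+O(\delta_0)$. By (5) we may replace $\delta$ by $\delta_0$ in this sum and then use (6). The errors add up to $O(\delta_0|\log\delta_0|)$. For large $j_0$, the terms with $|k-k_*|>j_0$ contribute $O(\delta_0^{1/2}j_0^{-1/2})$. Hence, uniformly in $w$ and $\xi$,
$$\Pi'(s)=1+\delta_0^{1/2}\big(\Psi(\zeta_*+w)+o(1)\big),\qquad\Psi(\zeta)=\sum_{j\in\mathbb Z}f'(\zeta+j).$$
Since $-\bar s=s^0-\delta_0w$ and $\Theta(-\bar s)=\overline{\Theta(s)}$, complex conjugation gives
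$$\Pi'(-s)=1+\delta_0^{1/2}\big(\overline{\Psi(\zeta_*-w)}+o(1)\big).$$

Unfolding the sum, we get $\int_0^1\Psi(\zeta_*+w)e^{2\pi iw}dw=\Lambda e^{-2\pi i\zeta_*}$, where
$$\Lambda=\int_{\mathbb R-i}f'(\zeta)e^{2\pi i\zeta}d\zeta=a\int_{\mathbb R-i}\zeta^{-1/2}e^{2\pi i\zeta}d\zeta .$$
Here we used the shift $\zeta\mapsto\zeta+1$. After one integration by parts, the same shift shows that the term $(\zeta+1)^{1/2}-\zeta^{1/2}$ of $f'$ contributes nothing. Folding the contour around the positive imaginary axis gives $|\Lambda|=\sqrt2\,|a|\ne0$.

Insert these formulas in (8) and (9), using $\varphi(s)=iL+w+o(1)$. The result is
$$m=\frac{\delta_0^{3/2}e^{-2\pi L}}{2\pi N}\Big(\operatorname{Im}\big(\Lambda e^{-2\pi i\zeta_*}\big)+o(1)\Big).$$
On our interval of $\xi$, the number $\Lambda$ is constant up to $o(1)$. By (10), $\operatorname{Im}\zeta_*$ is bounded, and $\operatorname{Re}\zeta_*$ varies by more than $2$ if $J$ is large. So for large $q$ the function $m$ takes both signs, and it vanishes at some $\xi$.

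For this $\xi$, every value of $\mathcal T$ is a number $\delta=\delta_0+O(\delta_0^2)>0$. The corresponding parameters are $\alpha=p_0/q_0+\delta/2\pi$ and $\tau-\alpha=-\xi\delta/2\pi$, and neither is an integer. By Lemma 3 we therefore have $F^q\neq R_{2\pi p}$, so $\mathcal T$ is not constant. Lemma 2 gives two stable $p:q$ orbits for one of these values of $\delta$, and $\delta=O(1/q)$. ∎

## References

[1] V.I. Arnol'd, Remarks on the perturbation theory for problems of Mathieu type, *Russian Math. Surveys* 38:4 (1983), 215–233.

[2] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971), 252–268.

[3] D.G.M. Beersma, H.W. Broer, K. Efstathiou, K.A. Gargar and I. Hoveijn, Pacer cell response to periodic Zeitgebers, arXiv:1011.2435.

[4] P. Boyland, Pinched Arnol'd tongues for families of circle maps, arXiv:2506.02988.

[5] H.W. Broer, C. Simó and J.C. Tatjer, Towards global models near homoclinic tangencies of dissipative diffeomorphisms, *Nonlinearity* 11 (1998), 667–770.

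[6] G. Derks, P.A. Glendinning and A.C. Skeldon, Creation of discontinuities in circle maps, arXiv:1903.06968.

[7] V.G. Gelfreich and V.F. Lazutkin, Splitting of separatrices: perturbation theory and exponential smallness, *Russian Math. Surveys* 56 (2001), 499–558.

[8] M.R. Herman, Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations, *Publ. Math. IHÉS* 49 (1979), 5–233.

[9] R.P. McGehee and B.B. Peckham, Arnold flames and resonance surface folds, *Internat. J. Bifur. Chaos* 6 (1996), 315–336.

[10] I. Shilin, Generic families of circle diffeomorphisms have many coexisting periodic orbits, arXiv:2604.16125.

[11] A.T. Winfree, *The Geometry of Biological Time*, Springer, 1980.

[12] M.V. Yakobson, Number of periodic trajectories for analytic diffeomorphisms of the circle, *Funct. Anal. Appl.* 19 (1985), 79–80.
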